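# Constraint relaxation in measured-state stochastic MPC can grow doubly exponentially with the horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic model predictive control scheme of Fiacchini, Mammarella and Dabbene stays feasible under unbounded noise by inflating its ellipsoidal constraints by a factor $\gamma$, penalized with a weight $\eta$. Its analysis asserts that the expected factor returns to one. We determine what type of bound can replace this assertion when the first input is unconstrained or softly constrained. First, we construct a plant with four states, nilpotent dynamics and Gaussian noise that meets all the hypotheses of that analysis, and on which the LQR law, started at the origin, satisfies the chance constraints. For all large horizons $N$ and weights $\eta$, the long-run average of $\gamma$ on this plant is at least $\exp(c\min\{2^{N/3},\ln\eta\})$. The long-run frequency of state constraint violations tends to one as $N$ and $\eta$ grow. Second, we show that no faster type of growth is possible. With positive definite cost matrices, the average is $O(\sqrt\eta)$ uniformly in $N$ and, for rational data, at most $\exp(CN4^N)$ uniformly in $\eta$.

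## 1 INTRODUCTION

A disturbance with unbounded support can push the state to a point where the optimization problem of a stochastic model predictive controller (SMPC) has no solution. One family of remedies lets the constraints depend on earlier plans, through indirect feedback [2] or reconditioning [3]. A second family starts every prediction at the measurement and loosens the constraints when needed [4], [5].

The measured-state SMPC (MS-SMPC) of Fiacchini, Mammarella and Dabbene [1] belongs to the second family. It scales the constraint ellipsoids by $\gamma\ge1$ over a horizon of length $N$ and adds $\eta(\gamma-1)$ to the cost. Theorem 3 of [1] asserts that the expected factor tends to one, for every $N$ and $\eta$.

A factor equal to one can only move upwards, so some excess must be expected under Gaussian noise (Remark 2). One could still hope that the excess is small, and that a heavier penalty or a longer horizon reduces it. We show that no such weaker statement holds in general. Our results cover the basic scheme, whose first input is free, and its variant with a soft bound on that input.

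1. For every violation level $\varepsilon\le0.4$ there is one plant with $A^4=0$ and Gaussian noise, satisfying all the hypotheses of [1], with the following behavior for large $N$ and $\eta$. Started at the origin, the expected factor grows at least linearly over a time window that lengthens with $N$ and $\eta$. In the long run, the factor exceeds $\min\{2^{2^{N/3-13}},\eta^{1/50}\}$, and the state constraint is violated, at all but a vanishing fraction of the times (Theorem 1).
2. For every design with positive definite cost matrices and bounded constraint sets, the long-run average factor is $O(\sqrt\eta)$. If the system and input constraint matrices are rational, it is also at most $\exp(CN4^N)$ (Theorem 2).

A borrower who minimizes the largest monthly payment illustrates the mechanism. If rolling a debt over lowers that payment even slightly, the borrower rolls it over and plans to repay later. An unexpected bill raises the largest payment, and the next loan is taken at the new level. A lucky month does not undo this. Zero-mean shocks therefore drive the debt upwards, although every plan ends with full repayment.

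Penalizing the peak violation goes back to Zheng and Morari [6]. The closest precedent for our example is due to Scokaert and Rawlings [7]. They observed on deterministic examples that predictions and closed loop can then differ widely, and that tuning becomes counterintuitive. Hovd and Braatz [8] proposed time-dependent weights as a remedy. Köhler and Zeilinger [9] relax the initial state instead and obtain a violation bound that is uniform in large weights. They note that standard soft constraints lack this uniformity. To our knowledge, neither an accumulation driven by noise nor a doubly exponential law has been established for such schemes. Chains of square roots, which drive both of our bounds, are a known feature of error bounds for convex quadratic and semidefinite systems [10], [11].

Section 2 recalls the scheme and Section 3 builds the plant. Section 4 gives the two bounds, Section 5 discusses their scope, and Section 6 concludes. The proofs are in the appendices.

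**Notation.** We write $a_+=\max\{a,0\}$ and $\|x\|_W^2=x^\top Wx$, and $\mathbb N_a^b$ is the set of integers in $[a,b]$. For nonnegative random variables $a_k$, the long-run average is
$$\langle a_k\rangle=\limsup_{j\to\infty}\frac1j\sum_{k<j}\mathbb E\{a_k\}.$$
The positive constants $c,C$ may change from line to line. They depend on the design, but never on $N$, $\eta$ or $x_0$.

## 2 PROBLEM FORMULATION

The plant is
$$x_{k+1}=Ax_k+Bu_k+w_k,\tag{1}$$
where $x_k\in\mathbb R^n$, $x_0$ is deterministic, and the $w_k$ are i.i.d. with mean zero and covariance $\Gamma_w$. The constraint sets $\mathbb X$ and $\mathbb U=\{u:H_uu\le h_u\}$ are bounded polytopes with the origin in their interiors. Given $Q\succ0$ and $R\succ0$, let $P$ and $K$ be the LQR cost matrix and gain, and let $A_K=A+BK$.

Two matrices $W_x,W_u\succ0$ define the norms $\|x\|=\|x\|_{W_x^{-1}}$ on states and $\|u\|=\|u\|_{W_u^{-1}}$ on inputs. Let $r_x$ and $r_u$ be the radii of the largest centered balls in $\mathbb X$ and $\mathbb U$, and let $r=\min\{r_x,r_u\}$. A *design* consists of these data together with $\lambda\in(0,1)$ and $\rho>0$ such that, for all $x$,
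$$\|A_Kx\|\le\lambda\|x\|,\qquad\|Kx\|\le\|x\|,\qquad\Gamma_w\preceq(1-\lambda)^2W_x,\qquad\rho\le r.\tag{2}$$
In [1], the radius $\rho$ is obtained from the violation level $\varepsilon$ through $\Pr\{\chi_n^2>\rho^2\}=\varepsilon$ for Gaussian noise, and through $\rho^2=n/\varepsilon$ otherwise. The tightening at stage $\ell$ is $b_\ell=\rho(1-\lambda^\ell)$.

A *plan* from $x$ is a sequence $\pi=(z_0,\dots,z_N,v_0,\dots,v_{N-1})$ with $z_0=x$ and $z_{\ell+1}=Az_\ell+Bv_\ell$. Its cost is
$$J(\pi)=\sum_{\ell=0}^{N-1}\big(\|z_\ell\|_Q^2+\|v_\ell\|_R^2\big)+\|z_N\|_P^2 .$$
For $\gamma\ge1$, the plan is *$\gamma$-feasible* if
$$\|z_\ell\|\le\gamma r_x-b_\ell,\quad\|v_\ell\|\le\gamma r_u-b_\ell\quad(\ell\in\mathbb N_1^{N-1}),\qquad\|z_N\|\le\gamma r-b_N.\tag{3}$$
In *Case A* of [1, Section 5.2] the input $v_0$ is free. In *Case C* feasibility also requires $H_uv_0\le\gamma h_u$. Our statements hold in both cases unless we say otherwise.

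Given $\eta\ge1$, MS-SMPC solves
$$V(x)=\min\{J(\pi)+\eta(\gamma-1):\ \gamma\ge1,\ \pi\text{ is a }\gamma\text{-feasible plan from }x\}\tag{4}$$
at $x=x_k$ and applies $u_k=v_0$. Since $J$ is strictly convex, the minimizer $(\pi(x),\gamma(x))$ is unique. We abbreviate
$$\gamma_k=\gamma(x_k),\qquad J_k=J(\pi(x_k)),\qquad V_k=V(x_k),\qquad l_k=\|x_k\|_Q^2+\|u_k\|_R^2 .$$

**Remark 1 (One factor or two).** Problem (34) of [1] has separate factors $\gamma_x$ and $\gamma_u$ and penalizes their maximum. Raising the smaller one preserves feasibility and cost. That problem is therefore (4), with $\gamma=\max\{\gamma_x,\gamma_u\}$.

The convergence analysis of [1] further assumes that, for some $\mu\in(0,1)$,
$$\rho^2\ge\frac{n(1-\lambda)}{1+\lambda},\qquad\frac{W_x^{-1}}{r^2}\preceq\frac{Q-\mu P}{\operatorname{tr}(P\Gamma_w)},\qquad\frac{W_x^{-1}}{r^2}\prec\frac{\mu P}{\beta},\tag{5}$$
where $\beta$ is the least positive number with $P/\beta\preceq(Q-\mu P)/\operatorname{tr}(P\Gamma_w)$. Our example satisfies (5), and our upper bounds do not need it.

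The following lemma, proved in Appendix A, records what the two candidate solutions used in [1] provide.

**Lemma 1.** *For every design the following hold.*

*(i) For all $x$,*
$$\gamma(x)\le\max\{1,\|x\|/r\},\qquad V(x)\le\|x\|_P^2+\eta\|x\|/r,\qquad J(\pi(x))\le CN(1+\|x\|)^2 .$$

*(ii) Let $\hat\gamma_k=\gamma_k+\|w_k\|/r$. There is a $\hat\gamma_k$-feasible plan from $x_{k+1}$ whose cost $\hat J_k$ satisfies*
$$\hat J_k^{1/2}\le(J_k-l_k)^{1/2}+\|w_k\|_P,\qquad\mathbb E\{\hat J_k\mid x_k\}=J_k-l_k+\operatorname{tr}(P\Gamma_w).$$
*Consequently,*
$$\mathbb E\{V_{k+1}\mid x_k\}-V_k\le\operatorname{tr}(P\Gamma_w)-l_k+\eta\,\mathbb E\{\|w_k\|\}/r.\tag{6}$$

**Remark 2 (The term in $\eta$).** The descent inequality of [1, Theorem 3] is (6) without its last term. It rests on [1, Theorem 2], according to which the least factor making the shifted plan feasible does not increase in expectation. The proof there checks each constraint in mean square, which does not control a maximum over constraints. At $x_k=0$, with nondegenerate Gaussian noise and $A_K\ne0$, that factor is at least one and exceeds one with positive probability. This observation alone leaves open whether the effect is negligible.

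## 3 A plant on which the relaxation accumulates

### 3.1 Design of the plant and of the ellipsoids

Fix $\rho\ge2$ and $r\ge\max\{\rho,6\}$. For $n=4$, both rules for $\rho$ give $\rho\ge2$ whenever $\varepsilon\le0.4$. With $\zeta$ standard normal, choose $\kappa$ such that
$$0<\kappa\le1/8,\qquad16\rho\kappa<\mathbb E\{(\zeta/32-\rho)_+\},\tag{7}$$
and put $\lambda=4\kappa$ and $G=4/\kappa^2$.

The state is $x=(p,D_0,D_1,D_2)$, the input is $u=(y,D)$, and
$$Ax+Bu=(2D_0-y,\ D_1,\ D_2,\ D).\tag{8}$$
Thus $A$ and $B$ are integer matrices and $A^4=0$. We call $D_0,D_1,D_2$ the *bills*, $y$ the *payment*, and $D$ the *new bill*. Define $W_x$ and $W_u$ by
$$|x|^2=p^2+\kappa^4(D_0-p)^2+\kappa^2(D_1-p)^2+(D_2-p)^2,$$
$$\|x\|=G|x|,\qquad\|u\|^2=y^2+\kappa^8(D-y)^2 .$$
Let $\mathbb X$ be the set where each of the four terms of $|x|^2$ is at most $r^2$. Let $\mathbb U$ be the set where both terms of $\|u\|^2$ are at most $r^2$. Then $r_x=Gr$ and $r_u=r$.

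The noise is Gaussian with $\Gamma_w=(1-\lambda)^2W_x$. Finally, set
$$P=W_x^{-1},\qquad R=\lambda^2W_u^{-1},\qquad K=-(R+B^\top PB)^{-1}B^\top PA,$$
$$Q=P-A_K^\top PA_K-K^\top RK .$$
None of these data depends on $N$ or $\eta$.

**Proposition 1 (Admissibility).** *These data form a design that satisfies (5), with $Q\succeq\frac34P$. Under $u_k=Kx_k$ and $x_0=0$,*
$$\Pr\{x_k\in\mathbb X,\ u_k\in\mathbb U\}\ge1-\Pr\{\chi_4^2>r^2\}\qquad\text{for all }k.$$

Appendix B contains the proof. Since $r\ge\rho$ is arbitrary, the LQR law can be given as large a safety margin as desired.

### 3.2 The optimal first input

Write a plan as $z_\ell=(p_\ell,D_\ell,D_{\ell+1},D_{\ell+2})$ and $v_\ell=(y_\ell,D_{\ell+3})$, so that $p_{\ell+1}=2D_\ell-y_\ell$. Call $t=\gamma r$ the *level*, and let $b'_\ell=b_{\ell+1}/G$. The non-terminal constraints in (3) become
$$y_\ell^2+\kappa^8(D_{\ell+3}-y_\ell)^2\le(t-b_\ell)^2,\qquad\ell\in\mathbb N_1^{N-1},\tag{9a}$$
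$$p_{\ell+1}^2+\sum_{i=1}^3\kappa^{6-2i}(D_{\ell+i}-p_{\ell+1})^2\le(t-b'_\ell)^2,\qquad\ell\in\mathbb N_0^{N-2}.\tag{9b}$$
In Case C, the bound on $v_0$ follows from (9a) with $\ell=0$, and it implies $y_0\le t$.

Let $I=\{1,2\}$ in Case A and $I=\{0,1,2\}$ in Case C, and let $a_\ell=(b_\ell+b'_\ell)/2$. Then
$$0\le a_\ell\le\rho,\qquad0\le a_{\ell+1}-a_\ell\le\rho\lambda^\ell,\qquad a_j\ge\rho/4\ge b'_\ell\quad(j\ge3).\tag{10}$$
For $N\ge7$, adding $y_\ell\le t-b_\ell$ and $p_{\ell+1}\le t-b'_\ell$ shows that every plan feasible at level $t$ satisfies
$$D_\ell+a_\ell\le t,\qquad\ell\in I\cup\{3,4,5\}.\tag{11}$$
In particular,
$$r\gamma(x)\ge\Phi(x):=\max_{\ell\in I}(D_\ell+a_\ell).$$

Set
$$T=\min\big\{2^{2^{N/3-10}},\ \eta^{1/7}\big\},\qquad\delta=\rho\lambda^2 .$$
A state with $\Phi=\Phi(x)>0$ is *aligned* if its three bills lie within $\Phi^{1/4}+5\Phi/T$ of $\Phi$. At such a state the optimizer issues almost the largest bill that (11) allows.

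**Lemma 2 (Rollover).** *There is a constant $C_0$ with the following property. If $T\ge C_0$, the state $x$ is aligned, and $C_0\le\Phi(x)\le\eta^{7/10}$, then the first new bill $D_3$ of the optimal plan satisfies*
$$|D_3+a_3-\Phi(x)|\le\delta+\Phi(x)/T.$$

The proof is in Appendix C. Lowering a new bill moves the plan along a tangent of the ellipsoid (9b). A relative slack $h$ therefore buys a relative slack of order $\sqrt h$ three stages later. Starting from a slack of order $1/T$, a plan reaches the origin in about $3\log_2\log_2T$ stages. The optimizer thus has no need to begin repaying now.

### 3.3 The effect of the noise

Let $w_k^i$ be the component of $w_k$ acting on $D_i$. By Lemma 2, a shock that raises a pending bill sufficiently is copied into the next bill. Up to a term of order $\Phi/T$, the increase of $\Phi$ over two steps turns out to be at least
$$Y_k=w_k^2-2\delta+\max\{w_{k+1}^2-2\delta,\ w_{k+1}^1-\rho\lambda\},$$
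where the superscripts are component indices. The difference $w_k^1-w_k^2$ is centered Gaussian, with standard deviation at least $(1-\lambda)/(G\kappa)\ge\lambda/32$. Hence, by (7),
$$\mathbb E\{Y_k\}\ge\mathbb E\{(w_k^1-w_k^2-\rho\lambda)_+\}-4\delta\ge\lambda\big(\mathbb E\{(\zeta/32-\rho)_+\}-4\rho\lambda\big)>0 .$$
Let $g=\mathbb E\{Y_k\}/10$ and $L=\lceil\exp(T^{3/8})\rceil$.

**Proposition 2 (Accumulation).** *There is a constant $S_0$ with the following property. If $S_0\le S\le T^{1/6}$ and $x_0\in[3S,3S+1]^4$, then with probability at least $1/2$,*
$$r\gamma_k\ge f_k:=\min\{S+gk,\ gT/6\}\ge S\qquad\text{for all }k\in\mathbb N_0^L.$$

See Appendix D for the proof.

## 4 Long-run properties of MS-SMPC

The main result, proved in Appendix E, shows that these excursions dominate the closed loop.

**Theorem 1 (Lower bound).** *Consider the design of Section 3.1, in Case A or Case C, and let*
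$$\Lambda=\min\big\{2^{2^{N/3-13}},\ \eta^{1/50}\big\}.$$
*There are constants $c,\Lambda_0>0$ such that the following hold whenever $\Lambda\ge\Lambda_0$.*

*(i) If $x_0=0$, then $\gamma_0=1$ and $\mathbb E\{\gamma_k\}\ge ck$ for $1\le k\le\Lambda^7$.*

*(ii) For every $x_0$,*
$$\langle\mathbf 1\{x_k\in\mathbb X\}\rangle\le\langle\mathbf 1\{\gamma_k\le\Lambda\}\rangle\le\exp(-\Lambda^2).$$
*In particular, $\langle\gamma_k\rangle\ge\Lambda/2$.*

The limit asserted in [1, Theorem 3] therefore fails by an arbitrarily large factor. So does the average cost bound $\langle l_k\rangle\le\operatorname{tr}(P\Gamma_w)\le4$ that its descent inequality would give. Indeed, Lemma 1(i) shows that $l_k\ge\frac34r^2\Lambda^2$ whenever $\gamma_k>\Lambda$.

We turn to the converse. Its key step says that the optimizer cannot give up much performance for a doubly exponentially small reduction of the factor. This is an error bound of the type in [10]. We prove it directly in Appendix F, because we need the dependence of its constant on $N$.

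**Lemma 3.** *Consider a design with $A$ and $B$ rational, and with $H_u$ rational in Case C. For every $\tau\in(0,1]$ there is $\vartheta\in(0,1)$, with $\ln(1/\vartheta)\le C4^N(N+\ln(1/\tau))$, that has the following property. If $\hat\pi$ is a $\hat\gamma$-feasible plan from $x$ and $\gamma(x)\ge(1-\vartheta)\hat\gamma$, then*
$$J(\pi(x))^{1/2}\le J(\hat\pi)^{1/2}+\tau\hat\gamma .$$

**Theorem 2 (Upper bounds).** *For every design, in Case A or Case C, there is a constant $C$ such that the following hold for all $N\ge1$, $\eta\ge1$ and $x_0$.*

*(i) $\langle\gamma_k\rangle\le C\sqrt\eta$.*

*(ii) If the data are rational as in Lemma 3, then $\langle\gamma_k\rangle\le\exp(CN4^N)$.*

The proof is in Appendix G. In the example, the rows of $H_u$ can be taken as $\pm(1,0)$ and $\pm(-1,1)$, so both theorems apply to it.

**Corollary 1.** *For the design of Section 3.1, in Case A or Case C, and for all large $N$,*
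$$\frac N3-C\le\log_2\ln\Big(\sup_{\eta\ge1}\langle\gamma_k\rangle\Big)\le2N+\log_2N+C.$$
*For all large $\eta$ and all $N\ge3\log_2\log_2\eta+39$, one has $\frac12\eta^{1/50}\le\langle\gamma_k\rangle\le C\eta^{1/2}$.*

## 5 Practical issues and scope of the bounds

### 5.1 Designs without accumulation

The example has $r_x$ much larger than $r_u$. In Case A, the effect cannot occur when $r_x\le r_u$, as in the numerical study of [1]. We claim that then
$$\|Ax_k+Bu_k\|\le\lambda\|x_k\| .$$
If the LQR plan is $1$-feasible, it is optimal and the claim follows from (2). Otherwise $\|x_k\|>r\ge\rho$, so $\lambda^\ell\|x_k\|+b_\ell$ decreases in $\ell$. The LQR plan is then feasible with the factor $(\lambda\|x_k\|+b_1)/r_x$, which exceeds one. Since this plan minimizes $J$, that factor is at least $\gamma_k$, and the constraint on $z_1$ gives the claim. It follows that $\langle\|x_k\|^2\rangle\le n(1-\lambda)/(1+\lambda)$ for all $N$ and $\eta$.

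### 5.2 Limitations

Theorem 1 restricts what can be guaranteed under (2) and (5). It does not describe a typical plant. The ellipsoids are tuned to the dynamics, $\kappa$ is very small, and $\Lambda_0$ and $1/c$ are very large.

Doubly exponential growth in $N$ requires a doubly exponential weight, as Theorem 2(i) shows. Conversely, a horizon of order $\log\log\eta$ already makes the relaxation grow as a power of the weight that is meant to suppress it. Hard bounds on the first input (Case B of [1]) are not treated.

## 6 Conclusion and future works

With a free or softly bounded first input, the long-run relaxation of MS-SMPC admits no bound independent of $N$ and $\eta$, even for one nilpotent plant with Gaussian noise. Its worst-case growth is polynomial in $\eta$ and, for rational data, doubly exponential in $N$.

The exact exponents are not determined here. The coefficient of $N$ in the second exponent lies between $1/3$ and $2$, and the power of $\eta$ lies between $1/50$ and $1/2$. We also do not know whether rationality is needed in Theorem 2(ii).

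## Appendix

### A Proof of Lemma 1

(i) The LQR plan from $x$, with $z_\ell=A_K^\ell x$ and $v_\ell=Kz_\ell$, has cost $\|x\|_P^2$. This is the least cost of any plan from $x$. For $\gamma=\max\{1,\|x\|/r\}$, (2) gives
$$\|v_\ell\|\le\|z_\ell\|\le\lambda^\ell\gamma r\le\gamma r-b_\ell .$$
The plan is therefore $\gamma$-feasible, which proves the first two bounds.

By (3), every term of the optimal plan other than $v_0$ has norm at most $C(1+\|x\|)$. In Case C the same holds for $v_0$, since $\mathbb U$ is bounded. In Case A, optimality makes $v_0$ the solution of $Bv_0=z_1-Ax$ with least $R$-norm, and the bound holds again. This proves the third bound.

(ii) Drop the first stage of $\pi(x_k)$ and append one LQR step. The result is a plan from $Ax_k+Bu_k$ with cost $J_k-l_k$. It is $\gamma_k$-feasible by (2) and because $b_\ell$ increases, and its first input has norm at most $\gamma_kr_u$.

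Add to it the LQR plan from $w_k$. The terms of the latter have norm at most $\|w_k\|$, and its cost is $\|w_k\|_P^2$. The sum is a $\hat\gamma_k$-feasible plan from $x_{k+1}$. The first relation for $\hat J_k$ is the triangle inequality for the norm $J^{1/2}$. The second holds because the cross term is linear in $w_k$. Finally, $V_{k+1}\le\hat J_k+\eta(\hat\gamma_k-1)$ gives (6). ∎

### B Proof of Proposition 1

By the Cauchy–Schwarz inequality,
$$D_0^2\le(1+\kappa^{-4})|x|^2,\qquad D_1^2\le(1+\kappa^{-2})|x|^2,\qquad D_2^2\le2|x|^2 .$$
For $u^\circ=(2D_0,0)$ we have $Ax+Bu^\circ=(0,D_1,D_2,0)$. Hence
$$|Ax+Bu^\circ|^2=\kappa^4D_1^2+\kappa^2D_2^2\le4\kappa^2|x|^2=\tfrac14\lambda^2|x|^2,$$
$$\|u^\circ\|^2=4(1+\kappa^8)D_0^2\le8\kappa^{-4}|x|^2=\tfrac12\|x\|^2 .$$
The input $Kx$ minimizes $\|Ax+Bu\|^2+\lambda^2\|u\|^2$, so
$$\|A_Kx\|^2+\lambda^2\|Kx\|^2\le\lambda^2\|x\|^2 .$$
This gives (2) and $Q\succeq(1-\lambda^2)P\succeq\frac34P$. By the definitions of $K$ and $Q$, the matrix $P$ solves the Riccati equation. As $A_K$ is stable, $(P,K)$ is the LQR pair.

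The first condition in (5) follows from $\rho\ge2$. Take $\mu=1/2$. Since $\operatorname{tr}(P\Gamma_w)\le4$, we have $(Q-\mu P)/\operatorname{tr}(P\Gamma_w)\succeq P/16$, and so $\beta\le16$. The other two conditions follow from $r^2\ge36$.

Under the LQR law, $x_k$ is centered Gaussian with covariance at most $\frac{(1-\lambda)^2}{1-\lambda^2}W_x\preceq W_x$. Thus $\Pr\{\|x_k\|>r\}\le\Pr\{\chi_4^2>r^2\}$. Both constraints hold when $\|x_k\|\le r$. ∎

### C Proof of Lemma 2

Write
$$\Phi=\Phi(x),\qquad M=\Phi^{1/4}+5\Phi/T,\qquad\sigma=\delta+\Phi/T,\qquad e=M^2/\Phi .$$
The symbols $O$ and $o$ refer to $\min\{\Phi,T\}\to\infty$, uniformly over all $x,N,\eta$ allowed by the lemma. Inequalities are claimed for $C_0$ large enough. We have $M\to\infty$, $M=o(\Phi)$ and $\delta\le\sigma\le M$. Moreover, $eM\le4\Phi^{-1/4}+500\Phi^2/T^3$. Therefore
$$eM=o(\sigma^2),\qquad e=o(\sigma),\qquad\sigma^2/\Phi\le e.\tag{12}$$

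Let $t=r\gamma(x)\ge\Phi$. Unhatted symbols refer to the optimal plan. Hatted symbols refer to comparison plans from $x$, which we build at levels $s$ with $|s-\Phi|\le101e$. Once the bills are fixed, the payment at stage $\ell$ affects only the two constraints (9) of that stage.

*Step 1: a feasibility test.* Suppose that
$$0\le\hat y_\ell\le s-b_\ell-d,\qquad0\le\hat p_{\ell+1}\le s-b'_\ell-d,$$
and that the four differences on the left of (9) are at most $\Delta$ in absolute value. Then both constraints of stage $\ell$ hold at level $s$, provided that
$$6\Delta^2\le sd.\tag{13}$$
Indeed, $(s-b_\ell)^2-\hat y_\ell^2\ge d(s-b_\ell)\ge sd/2\ge3\Delta^2$, and likewise for $\hat p_{\ell+1}$.

*Step 2: stages $\ell\ge3$.* For $\ell=3,4,5$, set
$$\hat D_\ell=s-a_\ell-100e,\qquad\hat y_\ell=s-b_\ell-100e,$$
so that $\hat p_{\ell+1}=s-b'_\ell-100e$. For $\ell\ge6$, with $j=\lfloor\ell/3\rfloor-2$, set
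$$\hat y_\ell=\hat D_\ell=\hat p_{\ell+1}=(s-\rho-q_j)_+,\qquad q_0=M,\quad q_{j+1}=q_j+\tfrac13\sqrt{sq_j}.$$
Stages 3, 4 and 5 pass (13) with $d=100e$ and $\Delta=2M$. A stage $\ell\ge6$ with $\hat D_\ell>0$ passes with $d=q_j$ and $\Delta=q_{j+1}-q_j$. If $\hat D_\ell=0$, the left sides of (9) vanish.

The numbers $h_j=9q_j/s$ satisfy $h_{j+1}=h_j+\sqrt{h_j}$ and $h_0\ge1/T$. Hence $h_j\ge T^{-2^{-j}}$, which is at least $1/2$ for $j=\lceil\log_2\log_2T\rceil$. Six more iterations give $h_j>9$, that is, $q_j>s$. The plan is therefore zero from stage $3\log_2\log_2T+28$ onwards. This number is less than $N$, so the terminal constraint holds.

Suppose that three initial payments of size $O(\Phi)$ complete this to a plan feasible at level $s$. Apart from the common term $\|x\|_Q^2$, its cost is $O(\Phi^2\log\log T)$. Optimality in (4) gives $t-s\le C\Phi^2\log\log T/\eta$. Since $\Phi/\eta\le\eta^{-3/10}\le T^{-21/10}$ and $\sigma\ge\Phi/T$, we obtain
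$$t-s\le o(\sigma^2/\Phi).\tag{14}$$

*Step 3: the optimal level.* Call $\ell\in I$ *loose* if $d:=s-a_\ell-D_\ell\ge100e$. For a loose stage take $\hat y_\ell=s-b_\ell-d$, so that $\hat p_{\ell+1}=s-b'_\ell-d$. Both numbers are within $\rho$ of $D_\ell$. By alignment, the stage passes (13) with $\Delta=3M$.

In Case A, stage 0 has only the constraint (9b). We always choose $\hat y_0$ so that $\hat p_1=s-\rho-100e$, and the same test applies.

At $s=\Phi+100e$ every $\ell\in I$ is loose. By (12) and (14),
$$\Phi\le t\le\Phi+101e .$$
Together with (11), this gives $D_3+a_3\le\Phi+\sigma$.

*Step 4: the new bill is not smaller.* Suppose that $D_3+a_3<\Phi-\sigma$, and hence $D_3+a_3<t-\sigma$. Put
$$\xi=\frac{\kappa^4\sigma^2}{16\Phi}\le e,\qquad s=t-\xi .$$
We complete the comparison plan at this level, which contradicts (14). Loose stages, and stage 0 in Case A, are treated as in Step 3.

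Let $\ell\in I$ not be loose, and write $p=p_{\ell+1}$. The nonnegative numbers $t-b_\ell-y_\ell$ and $t-b'_\ell-p$ have sum $2(t-a_\ell-D_\ell)<202e$. Hence
$$y_\ell=t-b_\ell-O(e),\qquad p=t-b'_\ell-O(e).$$
Take $\hat y_\ell=y_\ell-2\xi$, so that $\hat p:=\hat p_{\ell+1}=p+2\xi$.

For (9a), we have $0\le\hat y_\ell\le s-b_\ell-\xi$, and so
$$(s-b_\ell)^2-\hat y_\ell^2\ge\xi\Phi/2=\kappa^4\sigma^2/32 .$$
Also $|\hat D_{\ell+3}-\hat y_\ell|\le\rho+O(e)\le2\sigma/\lambda^2$. The second term of (9a) is thus at most $4\kappa^8\sigma^2/\lambda^4=\kappa^4\sigma^2/64$, and (9a) holds.

For (9b), compare the two plans term by term, using (12).

- The first term increases by $\hat p^2-p^2=(\frac14+o(1))\kappa^4\sigma^2$.
- A term containing a bill $D_j$ with $j\le2$ changes by $O(M\xi)=o(\sigma^2)$.
- For $j\in\{3,4,5\}$, let $\alpha_j=a_j-b'_\ell$, which lies in $[0,\rho]$ by (10). Then $|\hat p-\hat D_j|\le\alpha_j+O(e)$, while (11) gives $p-D_j\ge\alpha_j-O(e)$. The corresponding term increases by at most $o(\sigma^2)$.
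- For $j=3$ we have the stronger bound $p-D_3\ge\alpha_3+\sigma-O(e)$. The squared difference therefore decreases by at least $(1-o(1))\sigma^2$.

Since $\ell\le2$, the bill $D_3$ does occur in (9b), with weight at least $\kappa^4$. The left side of (9b) thus decreases by at least $(\frac34-o(1))\kappa^4\sigma^2$. The right side decreases by at most $2t\xi=(\frac18+o(1))\kappa^4\sigma^2$. So (9b) holds at level $s$, which is the required contradiction. ∎

### D Proof of Proposition 2

Throughout, $S_0$ is large. Then $T\ge S^6$ and $\eta\ge T^7$ are large too, and $gT/6\ge S$. The symbol $o(1)$ refers to $S_0\to\infty$.

*Step 1: a good event.* Let $\mathcal G$ be the event that the following hold for all $k\in\mathbb N_0^L$.

(a) Every component of $w_k$ has absolute value at most $f_k^{1/5}$.

(b) If $k$ is even, then $Y_i+Y_{i+2}+\dots+Y_{k-2}\ge4g(k-i)-f_k$ for all even $i<k$.

For a given $k$, condition (a) fails with probability at most $C\exp(-cf_k^{2/5})$.

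For even $j$, the variables $Y_j-8g$ are i.i.d., have mean $2g>0$, and have all exponential moments. Hence $\mathbb E\{\exp(-\theta(Y_j-8g))\}\le1$ for some $\theta>0$. Sum these variables backwards from $j=k-2$ and apply the maximal inequality for nonnegative supermartingales. This is Lundberg's classical argument, and it shows that (b) fails at $k$ with probability at most $\exp(-\theta f_k)$. Therefore
$$1-\Pr\{\mathcal G\}\le C\sum_{k\ge0}\exp\big(-c(S+gk)^{2/5}\big)+C(L+1)\exp(-cT^{2/5})\le\tfrac12,$$
where we used $3/8<2/5$. From now on we work on $\mathcal G$.

*Step 2: the level stays below $\eta^{7/10}$.* We have $\|x_0\|\le\eta^{1/4}$, and $\|w_k\|\le\eta^{1/4}$ for $k\le L$. Let $X=\|x_k\|$. Since $\|\cdot\|_P=\|\cdot\|$ and $r\ge1$, Lemma 1 gives $V_k\le X^2+\eta X$ and
$$V_{k+1}\le V_k-\tfrac34X^2+2\eta^{1/4}V_k^{1/2}+2\eta^{5/4}.$$
If $X\ge\eta^{2/3}$, then $V_k\le2\eta^{1/3}X^2$. The last two terms are then $o(1)X^2$, so $V_{k+1}\le V_k$. If $X<\eta^{2/3}$, then $V_k\le2\eta^{5/3}$ and $V_{k+1}\le3\eta^{5/3}$. By induction, $V_k\le3\eta^{5/3}$ for all $k\le L$. Hence
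$$\Phi_k:=\Phi(x_k)\le r\gamma_k\le r(1+3\eta^{2/3})\le\eta^{7/10}.$$

*Step 3: induction.* We show that, for every $k\le L$, the state $x_k$ is aligned and $\Phi_k\ge f_k$, with $\Phi_k\ge2f_k$ when $k$ is even. This holds at $k=0$, because $\Phi_0\in[3S,3S+1+\rho]$.

Assume it for all $j<k$, so that Lemma 2 applies at each such $j$. The bill issued at time $j$ becomes the coordinate $D_2$ of $x_{j+1}$. By (10),
$$\Phi_{j+1}\ge\Phi_j+w_j^2-2\delta-\Phi_j/T.\tag{15}$$
The other bills move to a lower index, where $a_\ell$ is no larger. Hence
$$|\Phi_{j+1}-\Phi_j|\le2\delta+\Phi_j/T+f_j^{1/5}=o(1)\Phi_j.\tag{16}$$

Each bill of $x_k$ has one of two origins. Either it was issued at a time $j\ge k-3$, within $\rho+\delta+\Phi_j/T$ of $\Phi_j$, or $k\le2$ and it was a bill of $x_0$, within $1+\rho$ of $\Phi_0$. It has since received at most three noise terms. By (16), its distance from $\Phi_k$ is at most $(4+o(1))\Phi_k/T+C\Phi_k^{1/5}$. So $x_k$ is aligned.

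If $k$ is odd, (16) gives $\Phi_k\ge(2-o(1))f_{k-1}\ge f_k$.

Let $k$ be even, and consider an even $j\le k-2$. Applying (15) twice, with $\Phi_{j+1}\le2\Phi_j$, gives
$$\Phi_{j+2}\ge(1-3/T)\Phi_j+w_j^2+w_{j+1}^2-4\delta .$$
The bill issued at time $j$ is also the coordinate $D_1$ of $x_{j+2}$. Since $a_3-a_1\le\delta+\rho\lambda$,
$$\Phi_{j+2}\ge(1-1/T)\Phi_j+w_j^2+w_{j+1}^1-2\delta-\rho\lambda .$$
Taking the better of the two bounds,
$$\Phi_{j+2}\ge(1-3/T)\Phi_j+Y_j\ge\min\{\Phi_j,\ gT/2\}+Y_j-2g .$$
For even $i<k$, let $\Sigma_i$ be the sum of $Y_j-2g$ over the even $j\in[i,k-2]$. By (b), $\Sigma_i\ge3g(k-i)-f_k$. Iterating the last inequality yields
$$\Phi_k\ge\min\Big\{\Phi_0+\Sigma_0,\ \ gT/2+\min_i\Sigma_i\Big\}\ge\min\{3S+3gk,\ gT/2\}-f_k=2f_k .$$
This completes the induction. The proposition follows from $r\gamma_k\ge\Phi_k$. ∎

### E Proof of Theorem 1

Note that $\Lambda\le T^{1/7}$.

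(i) At $x_0=0$ the optimal plan is zero, so $\gamma_0=1$ and $x_1=w_0$. This point lies in $[3S_0,3S_0+1]^4$ with a positive probability that does not depend on $N$ or $\eta$. Apply Proposition 2 from time 1, with $S=S_0$. For $1\le k\le T$, which implies $k\le L$, it gives
$$\mathbb E\{\gamma_k\}\ge c\min\{S_0+g(k-1),\ gT/6\}\ge c'k,$$
with $c'>0$ independent of $N$ and $\eta$.

(ii) Let $S=T^{1/6}$, so that $S/r>\Lambda$ when $\Lambda_0$ is large. If $\gamma_k\le\Lambda$, then $\|Ax_k+Bu_k\|\le r_xS$ by (3). As the noise is nondegenerate Gaussian, $x_{k+1}$ then falls in $[3S,3S+1]^4$ with conditional probability at least $\exp(-CS^2)$. Define
$$E_k=\{\gamma_k\le\Lambda,\ \text{and }\gamma_j>\Lambda\text{ for all }j\in\mathbb N_{k+1}^{k+L}\}.$$
The Markov property and Proposition 2 give
$$\Pr\{E_k\}\ge\tfrac12\exp(-CT^{1/3})\Pr\{\gamma_k\le\Lambda\}.$$
Any two times at which $E_k$ occurs are more than $L$ apart, so $\langle\mathbf 1\{E_k\}\rangle\le1/L$. Therefore
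$$\langle\mathbf 1\{\gamma_k\le\Lambda\}\rangle\le2\exp\big(CT^{1/3}-T^{3/8}\big)\le\exp(-T^{1/3})\le\exp(-\Lambda^2).$$
Finally, $x_k\in\mathbb X$ implies $\|x_k\|\le2Gr$. By Lemma 1(i), this implies $\gamma_k\le2G\le\Lambda$. ∎

### F Proof of Lemma 3

The plan $\pi=\pi(x)$ minimizes $J$ among the $\gamma(x)$-feasible plans from $x$. The claim is therefore trivial if $\gamma(x)\ge\hat\gamma$, and we assume the opposite.

Divide all plans and constraints by $\hat\gamma$. Then $\gamma(x)$-feasibility consists of $\nu\le2N+C$ constraints. Each has one of two forms:

- $\|F_i\pi\|\le s_i$ with $0\le s_i\le C$, where $F_i$ selects one state or one input;
- $F_i\pi\le s_i$, where $F_i$ applies one row of $H_u$ to $v_0$.

In the second form, $\|\cdot\|$ will denote the absolute value. The plan $\hat\pi$ violates each constraint by at most $C\vartheta$. Let $d_i=\|F_i(\pi-\hat\pi)\|$.

*Step 1: a linear correction.* There is $\Omega=C^N\ge1$ with the following property. For every index set $\mathcal I$ there is a plan $\psi$ from $0$ such that
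$$F_i\psi=F_i(\pi-\hat\pi)\ \ (i\in\mathcal I),\qquad J(\psi)^{1/2}+\max_i\|F_i\psi\|\le\Omega\max_{i\in\mathcal I}d_i.\tag{17}$$
For empty $\mathcal I$, take $\psi=0$. Otherwise, the dynamics and the equations in (17) form a linear system in $O(N)$ unknowns, which is solved by $\pi-\hat\pi$. After multiplication by a fixed common denominator, its matrix is integer and its rows have Euclidean norm at most $C$.

Choose a maximal nonsingular square submatrix and set the remaining unknowns to zero. The determinant of this submatrix is at least one in absolute value. Its cofactors are at most $C^N$ by Hadamard's inequality. Cramer's rule gives (17).

*Step 2: a gap among the $d_i$.* For a large constant $C_1$, let
$$\omega=\frac{\tau}{C_1\Omega},\qquad\theta_0=\omega,\qquad\theta_{j+1}=\omega\theta_j^2,\qquad\vartheta=\theta_{\nu+1}=\omega^{2^{\nu+2}-1}.$$
This $\vartheta$ has the stated size. One of the $\nu+1$ intervals $(\theta_{j+1},\theta_j]$, $j\in\mathbb N_0^\nu$, contains no $d_i$. Fix such a $j$, take $\mathcal I=\{i:d_i\le\theta_{j+1}\}$, and put $\pi'=\hat\pi+\psi$.

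The bound in (17) is at most $\tau\theta_j^2/C_1$, and $\vartheta\le\theta_j^2/C_1$. Hence $\pi'$ violates each constraint by at most $C\theta_j^2/C_1$. For $i\notin\mathcal I$ we also have $\|F_i(\pi-\pi')\|\ge\theta_j/2$.

*Step 3: the midpoint is feasible.* Let $\bar\pi=(\pi+\pi')/2$. For $i\in\mathcal I$ we have $F_i\bar\pi=F_i\pi$, so constraint $i$ holds. For a norm constraint with $i\notin\mathcal I$, the parallelogram identity gives
$$\|F_i\bar\pi\|^2\le(s_i+C\theta_j^2/C_1)^2-\theta_j^2/16\le s_i^2$$
when $C_1$ is large. For a linear constraint with $i\notin\mathcal I$,
$$F_i\bar\pi\le s_i+C\theta_j^2/C_1-\theta_j/4\le s_i .$$
By optimality, $J(\pi)^{1/2}\le J(\bar\pi)^{1/2}\le\frac12J(\pi)^{1/2}+\frac12J(\pi')^{1/2}$. Hence
$$J(\pi)^{1/2}\le J(\pi')^{1/2}\le J(\hat\pi)^{1/2}+\tau .$$
Undoing the scaling proves the lemma. ∎

### G Proof of Theorem 2

(i) By (6), every $V_k$ is integrable. Summing (6) gives $\langle l_k\rangle\le C\eta$. Since $Q\succ0$,
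$$\langle\|x_k\|^2\rangle\le C\eta.\tag{18}$$
Lemma 1(i) and the Cauchy–Schwarz inequality give the claim.

(ii) Let $\tau\in(0,1]$, to be chosen below, and take $\vartheta$ from Lemma 3. We claim that
$$J_{k+1}^{1/2}\le\hat J_k^{1/2}+\tau\hat\gamma_k+\frac{C\sqrt N}{\vartheta}(\hat\gamma_k-\gamma_{k+1})_+.\tag{19}$$
If $\gamma_{k+1}\ge(1-\vartheta)\hat\gamma_k$, this is Lemma 3. Otherwise $\hat\gamma_k\le(\hat\gamma_k-\gamma_{k+1})/\vartheta$. In that case we use $\|x_{k+1}\|\le r_x\gamma_k+\|w_k\|\le r_x\hat\gamma_k$. By Lemma 1(i) this gives $J_{k+1}^{1/2}\le C\sqrt N\hat\gamma_k$, and (19) follows.

Next we bound the average of the last term. Optimality at time $k+1$ gives $\eta(\gamma_{k+1}-\hat\gamma_k)_+\le\hat J_k$, and so
$$(\hat\gamma_k-\gamma_{k+1})_+\le\gamma_k-\gamma_{k+1}+\|w_k\|/r+\hat J_k/\eta .$$
Lemma 1 and (18) give $\langle\hat J_k\rangle\le CN\eta$. The differences $\gamma_k-\gamma_{k+1}$ telescope. Therefore
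$$\langle(\hat\gamma_k-\gamma_{k+1})_+\rangle\le CN,\tag{20}$$
and this bound does not involve $\eta$.

Finally, $l_k\ge c\|x_k\|^2$ and $J_k\le CN(1+\|x_k\|)^2$. Using $\sqrt{J-l}\le\sqrt J-l/(2\sqrt J)$ in Lemma 1(ii), we get
$$\hat J_k^{1/2}\le J_k^{1/2}-\frac{c}{\sqrt N}(\|x_k\|-1)+\|w_k\|_P .$$
This also holds when $J_k=0$, since then $x_k=0$. Insert it in (19), take long-run averages, and use (20):
$$\frac{c}{\sqrt N}\langle\|x_k\|\rangle\le C+C\tau\big(1+\langle\|x_k\|\rangle\big)+\frac{CN^{3/2}}{\vartheta}.$$
The average $\langle\|x_k\|\rangle$ is finite by (18). Choose $\tau$ as a sufficiently small constant multiple of $N^{-1/2}$. Then $\langle\|x_k\|\rangle\le CN^2/\vartheta\le\exp(CN4^N)$, and Lemma 1(i) concludes the proof. ∎
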